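# Cargo Rollover and the Cost of Whole Containers in Weekly Liner Shipping Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liner shipping planning models usually route fractions of containers. Whole containers may be unable to reach the resulting optimum, even if the delivery pattern changes from week to week. This paper asks how much of the difference is recovered when a container may be rolled over, free of charge, for up to $w$ weeks at each port where it is loaded. We consider fixed weekly services and demand, and given itineraries that repeat no leg. Suppose that every ship holds at least $E$ containers and that no container stays aboard for more than $n$ consecutive legs. We prove that, for every $w\ge1$, whole containers lose at most a fraction $O(\log^{3/2}(2n)/(wE))$ of the optimal fractional saving in the long run. The implied constant is large, but it does not depend on the network or on the number of transshipments. For each fixed $n\ge2$ the order $1/(wE)$ is best possible. Without rollover, or with the same pattern every week, networks with many transshipments can lose almost the entire saving, whatever the value of $E$. We also characterize the networks in which some finite $w$ removes the loss altogether.

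**Key Words:** liner shipping planning; container delivery pattern; rollover; integrality gap; discrepancy

## 1 Introduction

A liner service calls at the same ports at the same times every week. A container that is not loaded on its intended sailing can therefore stay in the yard and take the same service a week later. This practice is known as rollover. It is usually regarded as a service failure, but it also gives the shipping line a choice of which containers travel together.

Tactical planning models generally treat container flows as continuous and repeat one delivery pattern every week. Wang, Liu and Qu (2017) examined these assumptions. They proved that varying the pattern gains nothing when flows are continuous. For whole containers, their examples show that varying the pattern can help, and that it can still fall short of the continuous optimum. They judged the shortfall to be negligible in practice, on the evidence of Wang (2013). In their models, the itinerary and release week of a container determine every sailing that it takes. This leads to our question: is the shortfall caused by the indivisibility of containers, or by the rigidity of their connections?

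We allow each container to be rolled over for at most $w$ weeks before each loading, including the first. Let $S_w$ be the best long-run weekly saving with whole containers, measured against dropping all cargo, and let $S^*$ be the continuous optimum. Let $E$ be the smallest ship capacity and $n$ the largest number of consecutive legs that a container spends aboard. For given itineraries that repeat no leg, we obtain three results.

(i) For $w\ge1$, the relative loss $1-S_w/S^*$ is $O(\log^{3/2}(2n)/(wE))$, with an absolute implied constant (Theorem 1). For $w=0$ the loss can be arbitrarily close to 1, for any $E$ and with $n=1$ (Example 2).

(ii) For each $E$, a single network with $n=2$ has a relative loss of at least $1/(18wE)$ for all $w\ge1$ (Theorem 2).

(iii) Some finite $w$ gives $S_w=S^*$ if and only if some optimal flow assigns a whole number of slots to each connected group of port calls on each route (Theorem 3).

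The closest earlier results concern packets and jobs. Leighton, Maggs and Rao (1994) and Rothvoß (2013) showed that waiting at most one step per hop keeps edge loads within a constant factor of a unit bandwidth. Scheideler (1998) obtained asymptotically full use of the bottleneck when congestion is much larger than path length. Andrews et al. (2000) treated continuing traffic, and Peis and Wiese (2011) treated general bandwidths and transit times. Recently, Ma et al. (2026) scheduled flow shops by shifting blocks of operations at successive time scales, with the shifts chosen by vector balancing. Zheng et al. (2026) attained the fluid bound of flexible job shops exactly with periodic schedules.

In these models a packet or job can be set down after every step, which corresponds to $n=1$. A container instead keeps its slot for several legs, possibly into the ship's next rotation. This changes the answer: some finite $w$ always attains $S^*$ when $n=1$, but not when $n=2$. The first half of our upper bound adapts the methods of Rothvoß and of Ma et al. The second half is a stowage result for multi-leg rides, whose waste per batch of voyages does not depend on the length of the batch, the ship size or the fleet size. To our knowledge, this result and (i)–(iii) are new.

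Section 2 introduces the routing problem and Section 3 the planning models. Section 4 compares their optimal values. Section 5 gives the examples, and Section 6 concludes.

## 2 Container routing problem with rollover

### 2.1 Liner network and voyages

We follow the notation of Wang, Liu and Qu (2017) where possible. Each route $r\in\mathcal R$ has $N_r$ ports of call and legs $1,\dots,N_r$. A rotation takes $m_r$ weeks, so the weekly service needs $m_r$ ships. Each of them has $E_r$ slots, where $E_r$ is a positive integer, and $E=\min_r E_r$.

*Voyage* $v$ of route $r$ is the rotation that leaves the first port of call in week $v$. Voyages $v$ and $v+m_r$ are successive voyages of the same ship.

### 2.2 Itineraries and rides

Each origin-destination (OD) pair $(o,d)\in\mathcal W$ has an integer weekly demand $q^{od}$ and a given finite set $\mathcal H^{od}$ of itineraries. Let $\mathcal H$ be the set of all itineraries. Carrying a container on $h\in\mathcal H^{od}$ costs $c_h$, and dropping it costs $c^{od}$. Minimizing cost is thus the same as maximizing the total *saving*, where a container carried on $h$ saves $g_h=c^{od}-c_h$.

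Itinerary $h$ consists of *rides* $1,\dots,k_h$, separated by transshipments. A ride is a run of consecutive legs on one ship. As in Wang, Liu and Qu (2017), no leg occurs twice in an itinerary. We put $\delta^h_{rp}=1$ if $h$ contains leg $p$ of route $r$, and $\delta^h_{rp}=0$ otherwise. Let $n$ bound the number of legs in a ride, and put
$$\lambda=1+\lfloor\log_2 n\rfloor .$$

If a ride starts on voyage $v$, its legs on that voyage form its *body*. It may continue over legs $1,\dots,b$ of voyage $v+m_r$, and these form its *overhang*.

### 2.3 Rollover

The timetable determines integers $\tau_{hi}$ such that a container released in week $t$ and never rolled over starts ride $i$ on voyage $t+\tau_{hi}$. With an allowance of $w$ weeks, a container on $h$ is described by integers $t_0,t_1,\dots,t_{k_h}$ satisfying
$$0\le t_i-t_{i-1}\le w,\qquad i=1,\dots,k_h. \tag{1}$$
It is released in week $t_0$ and starts ride $i$ on voyage $t_i+\tau_{hi}$. Waiting is free and yard space is unlimited.

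## 3 Planning models with fractional and whole containers

### 3.1 Model with fractional containers

Let $y_h\ge0$ be the weekly flow on itinerary $h$. The standard model is

[Identical-Continuous]
$$S^*=\max\sum_{h\in\mathcal H}g_hy_h \tag{2}$$
subject to:
$$\sum_{h\in\mathcal H}\delta^h_{rp}y_h\le E_r,\qquad r\in\mathcal R,\ p=1,\dots,N_r, \tag{3}$$
$$\sum_{h\in\mathcal H^{od}}y_h\le q^{od},\qquad (o,d)\in\mathcal W. \tag{4}$$

### 3.2 Model with whole containers and rollover

A *$w$-schedule* is a collection of containers satisfying (1), such that at most $q^{od}$ containers of each OD pair are released in any week and at most $E_r$ are aboard on any leg of any voyage of route $r$. Let $M_w(T)$ be the largest saving of a $w$-schedule whose releases lie in $T$ consecutive weeks. The model is

[Rollover-$w$]
$$S_w=\lim_{T\to\infty}M_w(T)/T. \tag{5}$$

The case $w=0$ is the model [General-Integer] of Wang, Liu and Qu (2017), written in terms of savings. Their model omits the capacity constraints after week $T$. This affects a bounded number of containers and does not change the limit.

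**Proposition 1:** The limit (5) exists and is attained by a periodic $w$-schedule. The mean weekly flows of any periodic $w$-schedule satisfy (3) and (4). Hence $0\le S_0\le S_1\le\dots\le S^*$.

**Proof:** We use a version of the super-pattern argument of Wang, Liu and Qu (2017). The pattern of a week lists the itineraries and delays $t_i-t_0$ of the containers released in it. There are finitely many patterns, and each constraint involves at most $\Gamma$ consecutive patterns for some $\Gamma\ge2$.

Form a digraph whose arcs are the feasible sequences of $\Gamma$ patterns. An arc leads from its first $\Gamma-1$ patterns to its last $\Gamma-1$, and its weight is the saving of its last pattern. Schedules correspond to walks. A finite walk splits into cycles and a path of bounded length, so $M_w(T)$ is at most $T$ times the largest mean weight of a cycle, plus a constant. Repeating a best cycle gives a periodic schedule, and its truncations attain this bound up to a constant. Finally, averaging the constraints of a periodic schedule over a period gives (3) and (4). □

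## 4 Comparison between [Rollover-$w$] and [Identical-Continuous]

We turn a fractional flow into a schedule in two stages. Section 4.1 gives every ride an approximate date. Section 4.2 stows rides with similar dates in actual slots.

### 4.1 Spreading containers over time

The one deep result that we cite is the Komlós theorem, which is part (a) below. Guo, Fang and Lu (2026, Theorem 1.1) proved it with constant $3\sqrt{2\pi}<8$. Karingula and Lovett (2026) gave an elementary proof with constant 36, which would only change our constants. Part (b) follows by the rounding argument of Lovász, Spencer and Vesztergombi (1986).

**Lemma 1:** Let $z_1,\dots,z_M$ be real vectors of Euclidean norm at most $R$.

(a) There are signs $\varepsilon_j\in\{-1,1\}$ with $\|\sum_j\varepsilon_jz_j\|_\infty\le8R$.

(b) For each $\theta\in[0,1]$ there is a set $A$ of indices with $\|\sum_{j\in A}z_j-\theta\sum_jz_j\|_\infty\le8R$.

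**Proof of (b):** Suppose that $\theta$ is a multiple of $2^{-K}$, and give every vector the coefficient $\theta$. For $e=K,\dots,1$, change each coefficient that is an odd multiple of $2^{-e}$ by $\pm2^{-e}$, with signs from (a). All coefficients end at 0 or 1, and the total error is at most $8R\sum_e2^{-e}\le8R$. General $\theta$ follows by taking limits. □

A *dyadic interval* is a set $\{j2^e+1,\dots,(j+1)2^e\}$ with integers $j$ and $e\ge0$. Every finite interval of integers is partitioned by its maximal dyadic subintervals, and at most two of these have any given length.

In the next lemma, ride $i$ of itinerary $h$ has an integer offset $\kappa_{hi}$ and uses at most $\mu$ abstract *resources*. Different rides of one itinerary use disjoint sets of resources. For a flow $x$, let $x(\rho)$ be the total flow on the itineraries that use resource $\rho$.

The proof fixes random delays level by level, as in Rothvoß (2013), and balances dyadic time windows, as in Ma et al. (2026). We need a form with an additive error, exact demand constraints and at most one period of waiting per ride.

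**Lemma 2:** There is an absolute constant $C_0$ with the following property. Let $x\ge0$ satisfy $\sum_{h\in\mathcal H^{od}}x_h\le\bar q^{od}$ for integers $\bar q^{od}$, and let $T=2^\Lambda$. Take $\lfloor Tx_h\rfloor$ containers on each itinerary $h$. Then each container can be given integers $s_1,\dots,s_{k_h}$ so that:

(a) $0\le s_1<T$ and $s_{i+1}-s_i\in\{0,1\}$;

(b) for each OD pair and each $s$, at most $\bar q^{od}$ containers have $s_1=s$;

(c) for each $\rho$ and $s$, at most $x(\rho)+C_0\sqrt\mu$ rides use $\rho$ and have $s_i+\kappa_{hi}=s$.

**Proof:** *Dates from bits.* Let $\psi(u)=\min\{1,\max\{0,2-|u|\}\}$. For levels $\ell=0,\dots,\Lambda-1$ and integers $j\ge0$, put
$$L_\ell=6\cdot3^\ell,\qquad \varphi_{\ell j}(i)=\psi\Big(\frac{i-1}{L_\ell}-2j\Big).$$
Each container has its own bits $\xi_{\ell j}\in\{0,1\}$, of which finitely many matter. They determine
$$\zeta_i=\frac{i-1}2+\sum_{\ell,j}2^\ell\xi_{\ell j}\varphi_{\ell j}(i),\qquad s_i=\lfloor\zeta_i\rfloor. \tag{6}$$

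Between consecutive integers, at most one of the functions $\psi(u-2j)$ is nonconstant. The double sum in (6) therefore changes by at most $\sum_\ell2^\ell/L_\ell\le1/2$ from $i$ to $i+1$, and $0\le\zeta_{i+1}-\zeta_i\le1$. Also $s_1=\sum_\ell2^\ell\xi_{\ell0}$. Thus (a) holds for every choice of bits.

At each level, every ride $i$ has some $j$ with $\varphi_{\ell j}(i)=1$. Suppose that the bits below level $\ell$ are independent and fair. Choose one such $j$ at each of these levels. The chosen bits add to $\zeta_i$ an independent uniform element of $\{0,\dots,2^\ell-1\}$. Hence:

(∗) Whatever the bits at levels $\ell$ and above, the law of $s_i$ is a mixture of uniform laws on $2^\ell$ consecutive integers.

*Fixing the bits.* Let $F(\rho,s)$ be the expectation of the count in (c) when all bits not yet fixed are independent and fair. Initially (∗) holds with $\ell=\Lambda$, so $F(\rho,s)\le x(\rho)$.

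We fix the levels in decreasing order. Each level takes two rounds, the first for even $j$ and the second for odd $j$. In a round, each ride depends on at most one of the bits being fixed, and each bit affects at most $4L_\ell$ rides. Consequently $F$ changes by $\sum_\xi(2\xi-1)F_\xi$, summed over the bits of the round. Here $F_\xi(\rho,\cdot)$ is zero unless $\rho$ is used by a ride affected by $\xi$. In that case it is half the difference between the laws of $s_i+\kappa_{hi}$ given $\xi=1$ and given $\xi=0$.

An interval of $2^\ell$ integers is a disjoint union of at most $2(\ell+1)$ dyadic intervals. By (∗) and convexity of the norm, we can therefore write
$$F_\xi(\rho,s)=2^{-\ell}\sum_{I\ni s}z_\xi(\rho,I),\qquad \|z_\xi\|_2^2\le4L_\ell\cdot\mu\cdot2(\ell+1), \tag{7}$$
where $I$ runs over dyadic intervals of length at most $2^\ell$. In particular, $\|z_\xi\|_2\le7\sqrt{3^\ell\mu(\ell+1)}$.

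*The demand constraints.* Pad each OD pair to exactly $T\bar q^{od}$ containers with dummies. These have only the bits $\xi_{\ell0}$, and their vectors $z_\xi$ are zero. We maintain the following invariant: before level $\ell$ is fixed, each value of $(\xi_{\ell'0})_{\ell'>\ell}$ is shared by exactly $2^{\ell+1}\bar q^{od}$ containers of the OD pair.

Match the containers of each such class in twos, and require partners to take opposite values of $\xi_{\ell0}$. This preserves the invariant and finally gives (b). It replaces the vectors of two partners by their difference, which at most doubles the bound on the norm.

*The error.* In each round, choose the signs by Lemma 1(a). Every coordinate of $\sum_\xi(2\xi-1)z_\xi$ then has absolute value at most $112\sqrt{3^\ell\mu(\ell+1)}$. Each $s$ lies in $\ell+1$ of the intervals in (7), so the round changes $F(\rho,s)$ by at most
$$112(\ell+1)^{3/2}(\sqrt3/2)^\ell\sqrt\mu .$$
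After the last round, $F$ is the actual count. This proves (c) with
$$C_0=224\sum_{\ell\ge0}(\ell+1)^{3/2}(\sqrt3/2)^\ell<\infty .$$
□

### 4.2 Stowing rides in slots

Fix one route. In this subsection a ride means the ride of a particular container. If $N_r<n$, read $n$ as $N_r$ and leave $\lambda$ unchanged.

We shall stow rides in batches of voyages. Overhangs cross the boundaries between batches, and emptying the ships at every boundary would waste space in proportion to $E_r$. We instead make the overhangs leaving one batch fit the room left for them in the next.

A *lane* is a set of rides with disjoint bodies, together with an *entry label* $a$ and an *exit label* $b$ in $\{0,\dots,n\}$. No body may use legs $1,\dots,a$, and any overhang must lie within legs $1,\dots,b$. A lane has at most one overhang, because the body of a ride with an overhang contains leg $N_r$.

A *string* of length $P$ is a sequence of $P$ lanes in which each exit label is at most the next entry label. One slot can carry a string on $P$ successive voyages of its ship. A string inherits the entry label of its first lane and the exit label of its last.

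For a family of $M$ strings, let $\alpha(p)$ and $\beta(p)$ count the entry labels and the exit labels that are at least $p$. The family *fits* a real function $f$ if
$$\beta(p)\le f(p)\le\alpha(p),\qquad p=1,\dots,n. \tag{8}$$
This implies $0\le f\le M$. To *clear* a lane is to remove its rides and set $(a,b)=(n,0)$. Clearing keeps strings valid, never lowers $\alpha$ and never raises $\beta$.

**Lemma 3:** Let a family of $M$ strings of equal length fit $f$.

(a) If a second family of $M$ strings fits $f$, the two families can be matched so that each string of the first can be followed by its partner.

(b) If $0\le f'\le M$ and $|f'-f|\le1$, the family fits $f'$ after at most two lanes are cleared.

(c) If $M$ is even, then after at most two lanes are cleared, the strings can be joined in pairs to form $M/2$ strings that fit $f/2$.

**Proof:** (a) Sort the exit labels of the first family and the entry labels of the second in decreasing order. By (8), the $j$th exit label is at most the $j$th entry label.

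(b) Clear the first lane of a string with the smallest entry label, and then the last lane of a string with the largest exit label. Afterwards
$$\alpha(p)\ge\min\{f(p)+1,M\},\qquad\beta(p)\le\max\{f(p)-1,0\}, \tag{9}$$
which proves (b).

(c) Clear the same two lanes. Pair consecutive strings in decreasing order of entry label, and also in decreasing order of exit label. The union of two perfect matchings is bipartite, so the strings can be given two colors with both colors present in every pair.

Each color class has at least $\lfloor\alpha(p)/2\rfloor$ entry labels and at most $\lceil\beta(p)/2\rceil$ exit labels that are at least $p$. By (9) and the evenness of $M$, each class fits $f/2$. Join the classes by (a). The joined strings have the entry labels of one class and the exit labels of the other, so they fit $f/2$. □

Part (c) is a variant of Euler splitting (Gabow, 1976). Used alone, it would clear a number of lanes that grows with the length of the strings. The next lemma avoids this by first building long strings from cycles. Leftover cycles are patched together in the manner of Gilmore and Gomory (1964). Put
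$$D=6\lambda+3 .$$

**Lemma 4:** Let $G$ be a positive integer and $P$ a power of two. Suppose that $GP$ lanes fit $f$, where $f(p)$ is the number of their entry labels that are at least $p$. After at most $D$ lanes are cleared, they can be arranged in $G$ strings of length $P$ that fit $f/P$.

**Proof:** Match the exit labels to the entry labels by Lemma 3(a), and raise each exit label to equal its partner. Regard each lane as an arc $a\to b$ on the vertex set $\{0,\dots,n\}$. Every vertex now has equal in-degree and out-degree.

There are at most $2^\lambda$ vertices and $2^{2\lambda}$ types of arc. Repeatedly choose a simple cycle, possibly a loop, and remove as many copies of it as possible. Each step exhausts a type. The lanes thus decompose into copies of at most $2^{2\lambda}$ cycles, each with at most $2^\lambda$ arcs.

Let $J=\min\{\log_2P,3\lambda\}$ and $Q=P/2^J$. Any $Q$ copies of a cycle can be arranged in strings of length $Q$, by starting one string at each vertex of the cycle and following the cycle for $Q$ arcs. Each vertex of the cycle is then the entry label of one string and the exit label of one string.

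Do this until fewer than $Q$ copies of each cycle remain. The number of remaining lanes is a multiple $KQ$ of $Q$, and it is at most $(Q-1)2^{3\lambda}$. If $Q=1$ then $K=0$, and otherwise $J=3\lambda$. In both cases $K\le2^J$. Let $f^\circ(p)\le KQ$ count the remaining entry labels that are at least $p$. The strings formed so far fit $(f-f^\circ)/Q$.

If $K>0$, add the auxiliary arcs $0\to1\to\dots\to n$ to the remaining lanes. The resulting digraph is connected and has an Euler trail from $0$ to $n$. Deleting the auxiliary arcs from the trail leaves a single string, since those arcs only raise the label. Clear its last lane and cut it into $K$ strings of length $Q$. In cyclic order, each of their exit labels is at most the next entry label. Hence they fit some $f'$ with $0\le f'\le K$. If $K=0$, put $f'=0$.

We now have $G2^J$ strings of length $Q$ that fit $f_1=(f-f^\circ)/Q+f'$, and $|f_1-f/Q|\le K\le2^J$. Applying Lemma 3(c) $J$ times gives $G$ strings of length $P$ that fit $f_1/2^J$. This function is within 1 of $f/P$, and $0\le f/P\le G$, so Lemma 3(b) completes the construction. At most $1+2J+2\le D$ lanes have been cleared. □

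**Lemma 5:** Let $G$ and $P$ be as in Lemma 4. Let $W_1\ge\dots\ge W_n\ge0$ be integers, and put $W_p=0$ for $p>n$. Consider a set of rides in which each leg $p$ lies in at most $W_p$ overhangs and at most $GP-2D-W_p$ bodies. Then all the rides can be placed in $G$ strings of length $P$ that fit the function $(W_p+D)/P$.

**Proof:** For each $p\le n$, add $W_p-W_{p+1}$ placeholder intervals $\{1,\dots,p\}$. Bodies and placeholders together cover each leg at most $GP-2D$ times. Greedy coloring from the left divides them into $GP-2D$ classes of disjoint intervals, some possibly empty.

Make each class a lane. Its entry label is the length of its placeholder and its exit label is the length of its overhang, with 0 where there is none. These lanes have $\beta(p)\le\alpha(p)=W_p$.

Add $D$ empty lanes labeled $(n,0)$ and $D$ empty *reserve* lanes labeled $(0,n)$. Apply Lemma 4 with $f(p)=W_p+D$. At most $D$ lanes are cleared, so there are at least as many uncleared reserve lanes as cleared nonempty lanes. The labels $(0,n)$ are valid for the contents of any lane. We can therefore move the rides of each cleared nonempty lane into a separate uncleared reserve lane. □

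### 4.3 The loss with $w$ weeks of rollover

Lemmas 2 and 5 lead to the main result.

**Theorem 1:** There is an absolute constant $C$ such that the following holds for every network of Section 2 and every integer $w\ge1$. Put $\sigma=C\lambda^{3/2}/w$. Let $y\ge0$ satisfy (4), and (3) with $E_r-\sigma$ in place of $E_r$. Then, for infinitely many $T$, some $w$-schedule with releases in $T$ consecutive weeks carries $\lfloor Ty_h\rfloor$ containers on every itinerary $h$. Consequently
$$S_w\ge\Big(1-\frac{C\lambda^{3/2}}{wE}\Big)S^*. \tag{10}$$
For $w=1$, no container needs to be rolled over at its origin.

**Proof:** Take $C=26(8C_0+82)$. If $\sigma\ge E$, inequality (10) is trivial. Otherwise it follows from the first assertion, applied to an optimal flow multiplied by $1-\sigma/E$. We prove the first assertion.

*Step 1: resources.* For each route and each dyadic interval of leg indices of length at most $n$, create a body resource and an overhang resource. A ride uses the body resources of the maximal dyadic subintervals of its body, and likewise for its overhang. It thus uses at most $\mu=4\lambda$ resources. Different rides of an itinerary share no leg, so they share no resource.

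In any set of rides, the number of bodies containing leg $p$ is the sum of the counts of $\lambda$ resources. The same is true of overhangs. On a given route, let $u_p$ and $u'_p$ be the flows under $y$ of the bodies and of the overhangs that contain $p$. Then $u_p+u'_p\le E_r-\sigma$, and $u'_p$ is nonincreasing in $p$.

*Step 2: the case $w\le12$.* Apply Lemma 2 with $x=y$, $\bar q=q$ and $\kappa=\tau$. Put $t_0=s_1$, and $t_i=s_i$ for $i\ge1$. Then (1) and the demand constraints hold, and there is no rollover at the origin.

Leg $p$ of voyage $v$ carries bodies of rides that start on voyage $v$ and overhangs of rides that start on voyage $v-m_r$. Its load is at most $u_p+u'_p+4C_0\lambda^{3/2}$. This is at most $E_r$, because $C\ge48C_0$.

From now on let $w\ge13$, and put $B=\lfloor w/13\rfloor\ge w/26$.

*Step 3: blocks.* Block $z$ of a route consists of voyages $zB,\dots,zB+B-1$. Apply Lemma 2 with any horizon $2^\Lambda$ and with
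$$x=By,\qquad\bar q=Bq,\qquad\kappa_{hi}=\lceil\tau_{hi}/B\rceil+6i .$$
Put ride $i$ of each container in block $s_i+\kappa_{hi}$. In each block, resource $\rho$ is used at most $By(\rho)+C_0\sqrt\mu$ times.

Release the containers with $s_1=s$ during weeks $sB,\dots,sB+B-1$, at most $q^{od}$ per week for each OD pair. This is possible by Lemma 2(b). With $T=B2^\Lambda$, we have released $\lfloor Ty_h\rfloor$ containers on each $h$ within $T$ weeks.

*Step 4: batches.* We divide the ships of route $r$ into groups, and the voyages of each group into successive *batches*. For a group of $\gamma$ ships, a batch consists of $\gamma P$ consecutive voyages of the route, $P$ for each ship. We require $P$ to be a power of two with $B\le\gamma P<2B$.

- If $m_r\le B$, take all ships as one group, and take the smallest power of two $P$ with $m_rP\ge B$.
- If $m_r>B$, partition $\{0,\dots,m_r-1\}$ into intervals with sizes in $[B,2B)$. Each interval defines a group with $P=1$. Its batches are its translates by multiples of $m_r$.

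A block meets at most two batches. If it meets only one, assign all its rides to that batch. If it meets two, divide its rides between them by Lemma 1(b), applied to their resource incidence vectors, with $\theta$ equal to the share of the block's voyages in the first batch.

The shares of blocks in a batch sum to $\gamma P/B<2$, and at most two of these blocks are divided. The batch therefore uses $\rho$ at most $\gamma Py(\rho)+(2C_0+16)\sqrt\mu$ times. Put $\Delta=(4C_0+32)\lambda^{3/2}$. Among the rides of the batch, leg $p$ lies in at most $\gamma Pu_p+\Delta$ bodies and at most $\gamma Pu'_p+\Delta$ overhangs.

*Step 5: stowage.* The group has $G=\gamma E_r$ slots. Put $W_p=\lfloor\gamma Pu'_p+\Delta\rfloor$ for $p\le\min\{n,N_r\}$, and $W_p=0$ otherwise. For each leg $p$, the number of bodies containing $p$ plus $W_p$ is at most
$$\gamma P(E_r-\sigma)+2\Delta\le GP-2D,$$
because $\gamma P\sigma\ge C\lambda^{3/2}/26=2\Delta+18\lambda^{3/2}\ge2\Delta+2D$.

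Lemma 5 places the rides of the batch in $G$ strings of length $P$ that fit $(W_p+D)/P$. This function is the same for all batches of the group. By Lemma 3(a), the strings of each batch can be followed, one to one, by those of the next. Assign each of the $G$ resulting long strings to one slot of the group. Every ride now starts on a voyage of its batch, and all capacity constraints hold.

*Step 6: waiting times.* Suppose that ride $i$ of a container was put in block $z=s_i+\kappa_{hi}$ and starts on voyage $v$. Its batch meets block $z$ and has fewer than $2B$ voyages, so $zB-2B<v<zB+3B$. Put $t_i=v-\tau_{hi}$ and $s_0=s_1$, and let $t_0$ be the release week. Then
$$-2B<t_i-(s_i+6i)B<4B,\qquad i=0,\dots,k_h .$$
The quantity $s_i+6i$ increases by 6 or 7 at each step. Hence $0<t_i-t_{i-1}<13B\le w$, which gives (1). □

Example 1 in Section 5 establishes the matching lower bound.

**Theorem 2:** For every integer $E\ge1$ there is a network with $n=2$, all capacities equal to $E$ and at most two transshipments per itinerary, such that $S^*=2E+1$ and
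$$S_w\le S^*-\frac1{4w+2}\qquad\text{for all }w\ge0 .$$

For $w\ge1$ this is a relative loss of at least $1/(18wE)$. Theorems 1 and 2 thus show that, for each fixed $n\ge2$, the worst relative loss is $\Theta(1/(wE))$, uniformly in $w\ge1$ and $E\ge1$.

### 4.4 When a finite allowance removes the loss

For a feasible flow $y$ and a route $r$, form a weighted digraph on the $N_r$ calls of the route. Each ride of an itinerary $h$ on $r$ gives an arc of weight $y_h$ from its loading call to its discharge call. Each leg gives an *idle* arc, whose weight is the unused capacity of that leg. Keep only the arcs of positive weight.

These arcs cover every leg with total weight $E_r$. At any call, the change in coverage from one leg to the next equals the outgoing weight minus the incoming weight. Every vertex is therefore balanced. By the same identity, each weakly connected component $X$ covers all legs with one common weight $\omega_X$.

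We call $y$ *slot-integral* if $m_r\omega_X$ is an integer for every route $r$ and each of its components $X$.

**Theorem 3:** $S_w=S^*$ for some finite $w$ if and only if [Identical-Continuous] has a slot-integral optimal solution. In particular, such a $w$ exists whenever $n=1$.

**Proof:** Suppose that $S_w=S^*$. By Proposition 1, some periodic $w$-schedule has an optimal mean flow $y$. Fill each empty slot on each leg with a dummy container that travels on the idle arc. Every real or dummy container aboard then travels on an arc of positive weight.

At each call, a ship discharges as many containers as it loads, and all of them belong to the component of that call. The number of containers of a component $X$ aboard a given ship is therefore a constant integer. The mean of these integers over the $m_r$ ships is $\omega_X$. Hence $y$ is slot-integral.

Conversely, let $y$ be optimal and slot-integral. Consider the optimal flows that give weight zero to every arc omitted for $y$ and give the arcs of each $X$ the same coverage $\omega_X$. They form a rational polytope containing $y$. A rational point of this polytope close to $y$ has the same positive arcs, so we may assume that $y$ is rational. Choose a positive integer $Q$ such that $Qy$ is integral.

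Replace each arc of $X$ by a number of copies equal to $Q$ times its weight. The resulting digraph has an Euler circuit, which lasts $Q\omega_X$ rotations, or $m_rQ\omega_X$ weeks. Dedicate $m_r\omega_X$ of the route's $m_rE_r$ slots to $X$, and let each of them follow this circuit forever. Every ride of itinerary $h$ is then offered periodically, at a mean rate of $y_h$ per week. By (4), we can also allot releases to $h$ periodically at rate $y_h$.

It remains to link these offers, which we do by shifting them, much as Zheng et al. (2026) link machine slots. Fix $h$ with $y_h>0$. Number its releases, and the offers of each of its rides, chronologically by the integers. By periodicity, the $j$th member of each sequence occurs at time $j/y_h+O(1)$. Give container $j$ release $j$, and offer $j+ic$ for ride $i$. Then $t_i-t_{i-1}=c/y_h+O(1)$, with an error bounded independently of $j$ and $c$. For a large integer $c$, these differences are positive and bounded. We obtain a $w$-schedule with mean flow $y$ for some finite $w$.

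If $n=1$, every leg gives an arc between consecutive calls. Each route then has one component, with $\omega_X=E_r$, so every feasible flow is slot-integral. □

## 5 Examples

### 5.1 An example of $S_w<S^*$ for every $w$

**Example 1:** A main route with one ship calls at ports 1, 2, 3 and 4 on Tuesday, Wednesday, Thursday and Friday. Two shuttles leave a port $o$ on Sunday, when the week begins, and reach ports 1 and 3 respectively on Monday. Two further shuttles connect ports 1 and 3 to a port $d$. All capacities equal $E$. There are two kinds of cargo.

- *Priority cargo* from $o$ to $d$ has demand 1 and saving 2. Its given itineraries are $o\to1\to3\to d$ and $o\to3\to1\to d$, each with its middle ride on the main route.
- *Local cargo* travels on the main route from 2 to 4 and from 4 to 2. Each direction has demand $E$ and saving 1.

Every container occupies a slot on two legs of the main route. The saving is therefore half the number of occupied slot-legs on that route, plus the number of priority containers carried. It is at most $2E+1$ per week. A flow of $1/2$ on each priority itinerary and $E-1/2$ on each local itinerary attains this bound, so $S^*=2E+1$.

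Now take an optimal periodic $w$-schedule. Suppose that the main ship is full on every leg of voyages $v,\dots,v+2w$. Priority cargo is the only cargo handled at ports 1 and 3, and none of it is handled at ports 2 and 4. The number $j$ of priority containers aboard is therefore constant during these voyages, which carry $2j(2w+1)$ priority containers in all.

A priority container released in week $t$ sails on one of the main voyages $t,\dots,t+2w$. The containers just counted were thus released in the $4w+1$ weeks $v-2w,\dots,v+2w$. This gives $2j(2w+1)\le4w+1$, so $j=0$. It follows that the priority container of week $v$ is dropped.

For every $v$, then, either these $2w+1$ voyages have an empty slot-leg, which loses $1/2$, or the priority container of week $v$ is dropped, which loses 1. Letting $v$ run through the multiples of $2w+1$ gives $S^*-S_w\ge1/(4w+2)$. This proves Theorem 2. □

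In the terms of Theorem 3, calls 1 and 3 form a component that needs half a slot.

### 5.2 An example in which rollover and varying patterns are both needed

**Example 2:** Fix $E$ and an integer $M>E+1$. List the subsets of $\{1,\dots,M\}$ of size $E+1$ as $Z_1,\dots,Z_K$. There are hubs $0,\dots,K$ and $M$ OD pairs, each with demand 1 and saving 1.

The only itinerary of pair $j$ takes a private shuttle from its own origin to hub 0, and then visits the hubs in order up to its destination, hub $K$. From hub $i-1$ to hub $i$, the pairs in $Z_i$ share one shuttle and every other pair has a private one. Each shuttle has two calls and one ship of capacity $E$. Its loaded leg leaves on Monday and arrives on Tuesday. Here $n=1$.

The flow $y_h=E/(E+1)$ is feasible, so $S^*\ge ME/(E+1)$. Without rollover, any $E+1$ containers released in the same week meet on one sailing, so $S_0\le E$. A schedule that repeats every week has mean flows in $\{0,1\}$. By (3), it also saves at most $E$ per week, whatever the value of $w$.

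Rollover alone, or varying patterns alone, therefore achieves at most a fraction $(E+1)/M$ of $S^*$. This fraction tends to 0 as $M$ grows. With both, Theorem 1 gives $S_1\ge(1-C/E)S^*$ for every $M$. □

## 6 Conclusions

Under fixed weekly services and demand, varying the delivery pattern does not by itself bring whole containers close to the continuous optimum. With free rollover of up to $w\ge1$ weeks per loading, and itineraries that repeat no leg, the relative loss is $O(\log^{3/2}(2n)/(wE))$ however large the network and however many transshipments it uses. The order $1/(wE)$ cannot be improved for $n\ge2$. A finite allowance removes the loss exactly when some optimal flow is slot-integral.

The upper bound describes the order of the loss. Our constant $C$ is about $10^7$, so (10) gives no useful numerical guarantee for present ship sizes and realistic allowances. We have not studied the time needed to compute the schedules. It also remains open whether the factor $\log^{3/2}(2n)$ can be reduced or removed.
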